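# Importance Sampling for Arbitrary Nonlinear Models with a Near-Linear Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage score sampling fits linear and single-neuron models to arbitrary data from a number of labels that is nearly linear in the dimension. For general nonlinear models, such as deep networks, known bounds multiply the total importance score by the dimension of the model. We replace this product by a sum. For any data matrix of rank $d$ and any model of pseudo-dimension $p$, two batches of $\widetilde{\mathcal O}((p+d)/\varepsilon^2)$ labels suffice for a $(1+\varepsilon)$-approximate least-squares fit, up to an additive term that generalizes the one needed for a single neuron. The sampling scores take polynomial time to compute and do not depend on the model. The bound is optimal up to one logarithmic factor, while a single batch requires $\Omega(pd/\varepsilon^2)$ labels. We also obtain guarantees for the logistic loss, the Huber loss and every $\ell_q$ loss.

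## 1. Introduction

Fitting a model to $n$ data points means solving

$$\min_{\theta\in\Theta}\Big\{\mathcal L(\theta)=\sum_{i=1}^n \ell(f_i(\theta),y_i)\Big\}. \tag{1}$$

Here $f_i(\theta)$ is the prediction at the $i$th row $\mathbf x_i$ of a matrix $\mathbf X\in\mathbb R^{n\times d}$, and $y_i$ is its label. The matrix is known, each label must be paid for, and nothing is assumed about how either was generated.

For linear least squares, importance sampling solves (1) approximately from nearly $d$ labels. Rajmohan & Roosta (2025) sought a counterpart for general nonlinear models, and for neural networks in particular. Their theorem uses a sample that is quadratic in the number of parameters. It also needs the squared loss, and a constraint set that contains the optimum and on which the nonlinear scores are dominated by fixed ones. They leave open both other losses and a method that needs no knowledge of the solution.

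We give such a method with a near-linear number of labels. For the squared loss, it returns $\widehat\theta$ satisfying

$$\mathcal L(\widehat\theta)\le(1+\varepsilon)\,\mathcal L(\theta)+\varepsilon\,G(\mathbf f(\theta))^2\qquad\text{for all }\theta\in\Theta, \tag{2}$$

where $\mathbf f(\theta)$ is the vector of predictions and $G$ is a norm determined by $\mathbf X$ (Definition 3.1). Some additive term is unavoidable, even for one ReLU neuron (Gajjar et al., 2023). For a neuron, ours is at most the term $\varepsilon\|\mathbf X\mathbf w\|^2$ used in earlier work.

**Contributions.**

1. For every model of pseudo-dimension $p$, we achieve (2) with $\mathcal O((p+d)\varepsilon^{-2}\log(2d/\varepsilon))$ labels, requested in two batches (Theorem 3.1). No smoothness, homogeneity or boundedness of the model is needed. A version of the guarantee holds for the logistic and Huber losses.
2. For every $\ell_q$ loss, we give a variant that uses $\widetilde{\mathcal O}(p+d^{\max\{1,q/2\}})$ labels at fixed accuracy. It clips the output of the model and trains on the subsample alone, without a constraint or penalty (Theorem 3.2).
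3. We show that (2) requires $\Omega((p+d)/\varepsilon^2)$ labels with unlimited adaptivity, and $\Omega(pd/\varepsilon^2)$ labels in one batch (Theorem 4.1). A related construction answers a question of In et al. (2026) about unknown link functions (Theorem 4.2).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $[t]_c=\max\{-c,\min\{t,c\}\}$ for clipping. The letter $C$ denotes a positive constant that may change between occurrences, and $\widetilde{\mathcal O}$ hides logarithms. We assume that $\mathbf X$ has rank $d$ and no zero row; the latter can be arranged by appending a constant column. The columns of $\mathbf Z$ form an orthonormal basis of its column space, and $\mathbf z_i$ are the rows of $\mathbf Z$. If a minimum over $\Theta$ is only approximately attained, the optimization error adds to the stated bound.

## 2. Background and Related Work

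**Importance Sampling in Linear Models.** The leverage score distribution is $\pi_i=\|\mathbf z_i\|^2/d$. Sampling from it comes within a logarithm of the optimal $\Theta(d/\varepsilon)$ labels for least squares (Chen & Price, 2019). Lewis weights play the same role for $\ell_q$ losses (Cohen & Peng, 2015; Musco et al., 2022).

**Importance Sampling in Nonlinear Models.** The sharpest results concern single-index models $\phi(\langle\mathbf w,\mathbf x\rangle)$ with a Lipschitz link $\phi$. Gajjar et al. (2023; 2024) obtained constant-factor approximations, eventually with $\widetilde{\mathcal O}(d/\varepsilon^2)$ labels, and asked about models with several neurons. Li & Tai (2025) achieved the factor $1+\varepsilon$ for a known link, and In et al. (2026) did so for an unknown link. Huang et al. (2024) treat a final layer over fixed deep features. All these methods use one batch.

For general models, sensitivity sampling (Langberg & Schulman, 2010; Feldman & Langberg, 2011) pays the total sensitivity times a dimension of the model. The same product appears in the nonlinear results of Chen & Price (2019). It is also the source of the quadratic bound of Rajmohan & Roosta (2025), who combine a subspace embedding with a net over the parameters. To our knowledge, no guarantee of the form (2) with a near-linear number of labels was known for deep networks in which all layers are trained.

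**Origins of the Techniques.** Pilot samples are a familiar way to improve sampling probabilities (Dasgupta et al., 2009; Wang et al., 2018), as is online learning of a sampler (Borsos et al., 2018). Our ideal scores come from the optimality condition for log-optimal portfolios (Cover & Thomas, 2006), in the matrix form used for quantum state estimation (Hradil, 1997). We learn them by matrix multiplicative weights (Tsuda et al., 2005; Arora & Kale, 2007). Separating a label-free part of the loss is also a known device (Patrini et al., 2016).

## 3. Learning the Scores: Our Approach

A nonlinear model can use all its parameters in any part of the data, and a distribution fixed in advance must cover every such part. We use the first batch to find the parts where the labels matter. This turns out to be a problem about $d\times d$ matrices, regardless of the model.

### 3.1. The Envelope Norm

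**Definition 3.1 (Envelope Norm).** For $\mathbf f\in\mathbb R^n$, let

$$G(\mathbf f)=\min\big\{\|\mathbf X\mathbf W\|_{\mathrm F}\;:\;|f_i|\le\|\mathbf W^\top\mathbf x_i\|\text{ for all }i\big\},$$

where $\mathbf W$ has $d$ rows and any number of columns.

Clearly $\|\mathbf f\|\le G(\mathbf f)$, with equality on the column space of $\mathbf X$. Appending columns to $\mathbf X$ can only decrease $G$.

**Proposition 3.1.** *If $\mu_i\ge0$ and $\sum_i\mu_i\mathbf z_i\mathbf z_i^\top\preceq c\mathbf I$, then $\sum_i\mu_if_i^2\le c\,G(\mathbf f)^2$ for every $\mathbf f\in\mathbb R^n$.*

*Proof.* For an optimal $\mathbf W$, write $\mathbf X\mathbf W=\mathbf Z\mathbf V$. Then $\sum_i\mu_if_i^2\le\sum_i\mu_i\|\mathbf V^\top\mathbf z_i\|^2\le c\|\mathbf V\|_{\mathrm F}^2=c\,G(\mathbf f)^2$. ∎

**Definition 3.2 (Pseudo-dimension).** The pseudo-dimension of a set $\mathcal F\subseteq\mathbb R^n$ is the largest $m$ for which there are indices $i_k$ and thresholds $r_k$ such that $(\mathbb 1\{f_{i_k}>r_k\})_{k\le m}$ takes all $2^m$ values as $\mathbf f$ ranges over $\mathcal F$.

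From now on, $p\ge1$ is an upper bound on the pseudo-dimension of $\{\mathbf f(\theta):\theta\in\Theta\}$. Applying a nondecreasing map to each coordinate does not increase the pseudo-dimension. For a finite $\Theta$, such as a net of a bounded parameter set, it is at most $\log_2|\Theta|$.

**Example 3.1 (Generalized Linear Predictors).** Let $f_i=\phi(\langle\mathbf w,\mathbf x_i\rangle)$, where $\phi$ is nondecreasing and $|\phi(t)|\le K|t|$. Then we can take $p=d$, and $G(\mathbf f)\le K\|\mathbf X\mathbf w\|$.

**Example 3.2 (Deep Networks).** Let $f_i=\Phi(\mathbf W_1\mathbf x_i)$, where $\Phi$ is everything after the first linear layer. If $|\Phi(\mathbf u)|\le K\|\mathbf u\|$ at the data points, then

$$G(\mathbf f)\le K\|\mathbf X\mathbf W_1^\top\|_{\mathrm F}.$$

When $\Phi(\mathbf 0)=0$, we can take $K$ to be the true Lipschitz constant of $\Phi$. For ReLU layers this is at most the product of their spectral norms. If $\mathbf X$ has a constant column, a nonzero $\Phi(\mathbf 0)$ adds $\sqrt n|\Phi(\mathbf 0)|$ to the bound, and we also have $G(\mathbf f)\le\sqrt n\|\mathbf f\|_\infty$, however large the weights are. A ReLU network with $P$ parameters and $D$ layers has $p=\mathcal O(PD\log P)$ (Bartlett et al., 2019).

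### 3.2. Label-dependent Scores

The squared loss is $\|\mathbf f\|^2-2\langle\mathbf f,\mathbf y\rangle+\|\mathbf y\|^2$. The first term needs no labels and the last does not affect the minimizer. One sample from a distribution $\tau$ estimates the inner product with second moment $\sum_i y_i^2f_i^2/\tau_i$.

Consider scores $\tau_i=\mathbf z_i^\top\mathbf M\mathbf z_i$, where $\mathbf M\succeq\mathbf 0$ has trace one. Leverage scores correspond to $\mathbf M=\mathbf I/d$, and their second moment can be as large as $d\|\mathbf y\|^2G(\mathbf f)^2$. Suppose instead that $\mathbf M$ maximizes $\sum_i y_i^2\log\tau_i$. First-order optimality gives

$$\sum_{i:\,y_i\neq0}\frac{y_i^2}{\tau_i}\,\mathbf z_i\mathbf z_i^\top\preceq\|\mathbf y\|^2\,\mathbf I. \tag{3}$$

By Proposition 3.1, the second moment is then at most $\|\mathbf y\|^2G(\mathbf f)^2$ for every $\mathbf f$. The factor $d$ has disappeared. This $\mathbf M$ depends on all the labels and has about $d^2$ entries, but a truncated form of (3) can be learned from a number of labels nearly linear in $d$.

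**First batch.** Fix $\gamma,\delta\in(0,1)$, and put $B=d/\gamma$ and $T=\lceil6B\log(8d/\delta)\rceil$. Draw $j_1,\dots,j_T,i_1,\dots,i_T$ independently from $\pi$ and request their labels.

1. For $u\ge0$, let $a_i(u)=\min\{y_i^2/u,\,B\pi_i\}$, where $0/0=0$ and $t/0=\infty$ for $t>0$. Set
$$v=\min\Big\{u\ge0:\frac1T\sum_{t=1}^T\frac{a_{j_t}(u)}{\pi_{j_t}}\le1\Big\},\qquad a_i=a_i(v).$$
2. For $\mathbf M\succ\mathbf 0$, let $\mu_i(\mathbf M)=a_i/(\mathbf z_i^\top\mathbf M\mathbf z_i+\gamma a_i)$. Starting from $\mathbf S_0=\mathbf 0$, compute for $t=1,\dots,T$
$$\mathbf M_t=\frac{\exp(\mathbf S_{t-1})}{\operatorname{tr}\exp(\mathbf S_{t-1})},\qquad \mathbf S_t=\mathbf S_{t-1}+\gamma\,\mu_{i_t}(\mathbf M_t)\frac{\mathbf z_{i_t}\mathbf z_{i_t}^\top}{\|\mathbf z_{i_t}\|^2}.$$
3. Return $v$ and the scores $\tau_i=\mathbf z_i^\top\overline{\mathbf M}\mathbf z_i$, where $\overline{\mathbf M}=\frac1T\sum_t\mathbf M_t$.

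Only the requested labels enter this computation. The scores are positive and sum to one.

**Proposition 3.2.** *Let $\mathcal I=\{i:\gamma y_i^2\le v\tau_i\}$. With probability at least $1-\delta/2$, we have $v\le2\|\mathbf y\|^2$ and, for every $\mathbf f\in\mathbb R^n$,*

$$\sum_{i\in\mathcal I}\frac{y_i^2f_i^2}{\tau_i}\le20\,v\,G(\mathbf f)^2,\qquad\sum_{i\notin\mathcal I}f_i^2\le20\,\gamma\,G(\mathbf f)^2. \tag{4}$$

*Proof.* See Appendix A.1. ∎

Thus the variance is small on $\mathcal I$, and no vector of moderate envelope norm has much energy outside $\mathcal I$.

### 3.3. Approximating the Loss

Call $\ell$ *admissible* if $t\mapsto\ell(t,y)-\ell(t,0)$ is $2|y|$-Lipschitz for every label $y$. This covers the squared loss and the logistic loss $\log(1+e^t)-yt$. It also covers every loss $\rho(t-y)$ with a 2-Lipschitz derivative, including the Huber loss.

Define $\psi_i(t)=\ell(t,y_i)-\ell(t,0)-\ell(0,y_i)+\ell(0,0)$. This function is $2|y_i|$-Lipschitz and vanishes at zero. For a constant $c_0$ independent of $\theta$,

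$$\mathcal L(\theta)=c_0+\sum_i\ell(f_i(\theta),0)+\sum_i\psi_i(f_i(\theta)).$$

We estimate the last sum using a standard type of uniform Bernstein inequality. Write $\mathbb E_\tau h=\sum_i\tau_ih_i$, and let $\widehat{\mathbb E}h$ be the average of $h_i$ over $s$ independent draws from $\tau$.

**Proposition 3.3.** *Let $\tau$ be any distribution and let $\mathcal U\subseteq[-1,1]^n$ have pseudo-dimension at most $p$. Let $\varphi_1,\dots,\varphi_n$ be 1-Lipschitz functions vanishing at zero. If $s\ge C(p\log(2/\gamma)+\log(2/\delta))/\gamma$, then with probability at least $1-\delta$, every $h=(\varphi_i(u_i))_i$ with $\mathbf u\in\mathcal U$ satisfies*

$$|\widehat{\mathbb E}h-\mathbb E_\tau h|\le\mathbb E_\tau h^2+\gamma.$$

*Proof.* See Appendix A.2. ∎

**Second batch.** Fix $\varepsilon,\lambda\in(0,1]$ and run the first batch with $\gamma=\varepsilon\lambda/10^4$. Draw $s$ indices from $\tau$ and request their labels, where $s$ is given by Proposition 3.3 with failure probability $\delta/2$.

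Put $\kappa=400v/\lambda$. For $i\in\mathcal I$ with $y_i\ne0$, define

$$c_i=\frac{\kappa\tau_i}{2|y_i|},\qquad h_i(\theta)=\frac{\psi_i([f_i(\theta)]_{c_i})}{\tau_i}.$$

Set $h_i(\theta)=0$ for all other $i$. Our approximate loss is

$$\widehat{\mathcal L}(\theta)=\sum_{i=1}^n\ell(f_i(\theta),0)+\widehat{\mathbb E}\,h(\theta). \tag{5}$$

It can be evaluated from the requested labels, since $y_i$ is the only unknown needed to compute $h_i$.

Condition on the event in Proposition 3.2, and abbreviate $\mathbf f=\mathbf f(\theta)$ and $G=G(\mathbf f)$. There are three errors. If $v=0$, all labels in $\mathcal I$ vanish and only the first occurs.

*Omitted points.* By the Cauchy–Schwarz inequality and (4),

$$\sum_{i\notin\mathcal I}|\psi_i(f_i)|\le2\sqrt{20\gamma}\,\|\mathbf y\|\,G\le0.05\,(\varepsilon\|\mathbf y\|^2+\lambda G^2).$$

*Clipping.* Since $(|t|-c)_+\le t^2/(4c)$,

$$\sum_{i\in\mathcal I}|\psi_i(f_i)-\tau_ih_i|\le\sum_{i\in\mathcal I}\frac{y_i^2f_i^2}{\kappa\tau_i}\le0.05\,\lambda G^2.$$

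*Sampling.* Where $c_i$ is defined, $h_i/\kappa=\varphi_i(u_i)$ with

$$u_i=[f_i/c_i]_1,\qquad\varphi_i(u)=\frac{\psi_i(c_iu)}{\kappa\tau_i}.$$

Elsewhere take $u_i=0$ and $\varphi_i=0$. Each $\varphi_i$ is 1-Lipschitz, and the vectors $\mathbf u$ form a set of pseudo-dimension at most $p$. Also $\mathbb E_\tau h^2\le80vG^2$ by (4). By Proposition 3.3, with probability at least $1-\delta/2$, every $\theta$ satisfies

$$|\widehat{\mathbb E}h-\mathbb E_\tau h|\le\frac{80vG^2}{\kappa}+\gamma\kappa\le0.2\,\lambda G^2+0.08\,\varepsilon\|\mathbf y\|^2.$$

Adding the three errors gives

$$|\widehat{\mathcal L}(\theta)+c_0-\mathcal L(\theta)|\le\tfrac13\big(\varepsilon\|\mathbf y\|^2+\lambda G(\mathbf f(\theta))^2\big)\qquad\text{for all }\theta. \tag{6}$$

Now let $R(\theta)\ge G(\mathbf f(\theta))$ be any penalty, such as $G$ itself or one of the bounds in the examples. Define

$$\widehat\theta\in\arg\min_{\theta\in\Theta}\ \widehat{\mathcal L}(\theta)+\tfrac\lambda2R(\theta)^2. \tag{7}$$

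Using (6) at $\widehat\theta$, then (7), then (6) at $\theta$, we obtain

$$\mathcal L(\widehat\theta)\le c_0+\widehat{\mathcal L}(\theta)+\tfrac\lambda2R(\theta)^2+\tfrac\varepsilon3\|\mathbf y\|^2\le\mathcal L(\theta)+\tfrac{5\lambda}6R(\theta)^2+\tfrac{2\varepsilon}3\|\mathbf y\|^2.$$

For the squared loss, $\|\mathbf y\|^2\le2\mathcal L(\theta)+2R(\theta)^2$, so setting both accuracy parameters to $\varepsilon/3$ yields (2). We have proved our main theorem.

**Theorem 3.1 (Main Result).** *Let $\mathbf X$ have rank $d$, let the model have pseudo-dimension at most $p$, and let $\ell$ be admissible. For any $\mathbf y$, any $\varepsilon,\lambda\in(0,1]$ and any $\delta\in(0,1)$, the two batches request*

$$\mathcal O\left(\frac{d\log(2d/\delta)+p\log(2/(\varepsilon\lambda))}{\varepsilon\lambda}\right)$$

*labels. With probability at least $1-\delta$, the solution of (7) satisfies*

$$\mathcal L(\widehat\theta)\le\mathcal L(\theta)+\varepsilon\|\mathbf y\|^2+\lambda R(\theta)^2\qquad\text{for all }\theta\in\Theta.$$

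*In particular, for the squared loss, (2) is achieved with probability at least $1-\delta$ from*

$$\mathcal O\left(\frac{d\log(2d/\delta)+p\log(2/\varepsilon)}{\varepsilon^2}\right)$$

*labels.*

**Remark 3.1.** For Example 3.1, this recovers the least-squares bound of Li & Tai (2025) with a single logarithm. For ReLU networks it gives $\widetilde{\mathcal O}((PD+d)/\varepsilon^2)$ labels. Unlike the result of Rajmohan & Roosta (2025), it needs no score domination and no set known to contain the optimum. The requests depend on the model only through the number $p$, so one labeled sample serves any fixed architecture of that size. The objective (5) does evaluate the model on unlabeled rows; the next subsection avoids this.

**Remark 3.2 (One Batch).** We can instead keep $\tau=\pi$ and use $\mathcal I=\{i:\gamma y_i^2\le dv\pi_i\}$. Since $f_i^2\le\|\mathbf z_i\|^2G(\mathbf f)^2$, inequality (9) in Appendix A.1 gives (4) with $dv$ in place of $v$. Replacing $\kappa$ by $d\kappa$ and applying Proposition 3.3 with $\gamma/d$ then proves (2) from one batch of $\widetilde{\mathcal O}(pd/\varepsilon^2)$ labels. Section 4 shows that this is tight.

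**Remark 3.3 (Wide Networks).** When $p$ exceeds $n$, Theorem 3.1 saves no labels. Appendix A.4 gives a bound for ReLU networks of unlimited width, with a larger additive term.

### 3.4. All $\ell_q$ Losses, and Training on the Subsample

Let $\ell(t,y)=|t-y|^q$ with $1\le q<\infty$. Let $\mathcal K\subseteq\mathbb R^n$ be the convex cone generated by the vectors $(|\langle\mathbf w,\mathbf x_i\rangle|^q)_i$. It is closed, because the generators of unit $\ell_1$ norm form a compact subset of the simplex. Define

$$G_q(\mathbf f)^q=\min\{\|\mathbf r\|_1:\mathbf r\in\mathcal K,\ r_i\ge|f_i|^q\text{ for all }i\}.$$

Then $G_2=G$. Averaging over Gaussian directions shows that $(\|\mathbf W_1\mathbf x_i\|^q)_i\in\mathcal K$. Hence the network of Example 3.2 has $G_q(\mathbf f)^q\le K^q\sum_i\|\mathbf W_1\mathbf x_i\|^q$.

In this variant, the first batch draws $T$ indices from the $\ell_q$ Lewis weight distribution $\pi$. It fits an envelope to the labels by the convex program

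$$\widehat{\mathbf r}\in\arg\min_{\mathbf r\in\mathcal K}\ \frac1T\sum_{t=1}^T\frac{\omega_{i_t}(r_{i_t})}{\pi_{i_t}}+\varepsilon\|\mathbf r\|_1,\qquad\omega_i(r)=\big(|y_i|-(r+\varepsilon^q|y_i|^q)^{1/q}\big)_+^q. \tag{8}$$

Put $c_i=\widehat r_i^{\,1/q}$ and $g_i(\theta)=[f_i(\theta)]_{c_i}$. The clipping level has the form $(\sum_j|\langle\mathbf w_j,\mathbf x_i\rangle|^q)^{1/q}$, so it can also be evaluated at new inputs.

The second batch draws a multiset $\mathcal S$ of $s$ indices from $\tau=\widehat{\mathbf r}/\|\widehat{\mathbf r}\|_1$ and computes

$$\theta_{\mathcal S}\in\arg\min_{\theta\in\Theta}\ \sum_{i\in\mathcal S}\frac{|g_i(\theta)-y_i|^q}{s\tau_i}.$$

If $\widehat{\mathbf r}=\mathbf 0$, all clipped predictions vanish and this step is skipped.

**Theorem 3.2.** *Fix $q\ge1$. For every model of pseudo-dimension at most $p$, this method, with $\varepsilon$ reduced by a factor depending on $q$, uses $\widetilde{\mathcal O}\big((p+d^{\max\{1,q/2\}})\,\varepsilon^{-5(q+1)}\big)$ labels. With probability at least $0.9$,*

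$$\|\mathbf g(\theta_{\mathcal S})-\mathbf y\|_q^q\le(1+\varepsilon)\|\mathbf f(\theta)-\mathbf y\|_q^q+\varepsilon\,G_q(\mathbf f(\theta))^q\qquad\text{for all }\theta\in\Theta.$$

*Proof.* See Appendix A.3. ∎

## 4. Lower Bounds

The algorithms in this section may be randomized and may depend on the model. They request at most $s$ labels and must succeed with probability at least $0.9$ on every input. We draw the labels at random, so by averaging we may assume that the algorithm is deterministic.

**Theorem 4.1.** *For all integers $p,d\ge1$ and all $\varepsilon\le1/6$, there are a matrix of rank $d$ and a model of pseudo-dimension at most $p$ for which achieving (2) requires $s=\Omega((p+d)/\varepsilon^2)$. If all labels are requested in one batch, it requires $s=\Omega(pd/\varepsilon^2)$.*

*Proof.* Let $m=\lfloor1/(36\varepsilon^2)\rfloor$. Form $d$ blocks, each consisting of $p$ groups of $m$ rows. Every row in block $b$ is the basis vector $\mathbf e_b$. For $\sigma\in\{\pm1\}^p$, let $\mathbf f(b,\sigma)$ equal $\sigma_j$ on group $j$ of block $b$ and vanish on the other blocks. Each such vector has $G^2=pm$.

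Two indices in one group cannot be shattered, because their values agree. Two indices in different blocks cannot be shattered, because one of their values is zero. Thus the pseudo-dimension is at most $p$.

Choose $(b^\star,\sigma^\star)$ uniformly. In each group $j$ of block $b^\star$, give one uniformly random row the label $\sigma_j^\star\sqrt m$. All other labels are zero. Then

$$\mathcal L(b,\sigma)=2pm-2\sqrt m\,\mathbb 1\{b=b^\star\}\langle\sigma,\sigma^\star\rangle.$$

Guarantee (2) permits an excess loss of at most $3\varepsilon pm\le p\sqrt m/2$. It therefore forces $b=b^\star$ and at most $p/8$ wrong signs.

Let $V$ be the number of nonzero labels seen. The unseen signs remain independent and uniform. If $V<p/2$, the algorithm consequently fails with conditional probability at least $1/2$. Hence

$$\Pr(V\ge p/2)\ge0.8,\qquad\mathbb EV\ge0.4p.$$

Each fixed label is nonzero with probability $1/(dm)$. For one batch, $\mathbb EV\le s/(dm)$, and so $s\ge0.4\,pdm$.

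An adaptive algorithm follows a fixed sequence of requests until it sees a nonzero label. Thus $0.8\le\Pr(V\ge1)\le s/(dm)$, which gives $s\ge0.8\,dm$.

Finally, fix everything except the position of the nonzero label in one group of block $b^\star$. Suppose the algorithm would request $a\le m$ distinct rows of this group if all its labels were zero. It finds the nonzero label with probability $a/m$. Its expected number of requests in the group is at least $\sum_{t=1}^a(1-(t-1)/m)\ge a/2$. Averaging and summing over groups gives $\mathbb EV\le2s/m$, so $s\ge0.2\,pm$. ∎

The product $pd$ also arises for ReLU networks with noiseless labels.

**Theorem 4.2.** *For all $d,k\ge1$, there is a matrix $\mathbf X$ with $d$ columns and $n=\Theta(d\,9^k)$ rows with the following property. Suppose $\mathbf y=\phi(\mathbf X\mathbf w)$, where $\phi$ is an unknown 1-Lipschitz linear combination of $k$ ReLU units with fixed offsets, and $\phi(0)=0$. Finding any vector $\mathbf g$ with $\|\mathbf g-\mathbf y\|^2\le\|\mathbf X\mathbf w\|^2/10$ requires $s\ge k/2$. In one batch, it requires $s\ge0.4\,dk$.*

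*Proof.* For $b\le d$ and $j\le k$, include a group of $9^j$ rows equal to $3^{-j}\mathbf e_b$. Choose $b^\star$ and $\sigma\in\{\pm1\}^k$ uniformly, and put $\mathbf w=\mathbf e_{b^\star}$. Let $\phi$ interpolate linearly between $\phi(0)=0$ and the values $\phi(3^{-j})=\sigma_j3^{-j}/2$. Its $k$ slopes lie in $[-1,1]$, so it has the required form. We have $\|\mathbf X\mathbf w\|^2=k$, and the labels of each group in block $b^\star$ have squared norm $1/4$.

Let $V$ count the groups of this block that are queried. Suppose $V<k/2$. The labels $\mathbf u$ on its other groups then satisfy $\|\mathbf u\|^2>k/8$. Replacing $\mathbf u$ by $-\mathbf u$ does not change what the algorithm sees, and its squared error is at least $\|\mathbf u\|^2$ in one of the two cases. Thus $\Pr(V\ge k/2)\ge0.8$. The claims follow from $V\le s$ and, for one batch, $\mathbb EV\le s/d$. ∎

This network has $d+k$ trainable parameters. For $k=d$, one batch needs quadratically many labels, while Theorem 3.1 needs nearly linearly many.

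In et al. (2026) ask whether the logarithmic factors in $n$ can be removed for unknown Lipschitz links. Since $k=\Theta(\log(n/d))$ above, they cannot all be removed. Non-adaptive algorithms need $\Omega(d\log(n/d))$ labels, and adaptive ones need $\Omega(\log(n/d))$.

## 5. Conclusions and Further Thoughts

Up to logarithms, the worst-case number of labels needed for (2) is $pd/\varepsilon^2$ with one batch and $(p+d)/\varepsilon^2$ with two or more. The scores that attain the smaller bound are quadratic forms in the data, as leverage scores are. They can be learned without any knowledge of the model or its solution.

As in earlier work, we count labels and assume access to a solver for the resulting nonconvex training problem. We make no claim about its running time. We also do not claim that the exponent of $\varepsilon$ in Theorem 3.2 is optimal. Finding the correct exponent for $q\ne2$, and removing the clipping in that case, remain open.

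## A. Appendix

### A.1. Proof of Proposition 3.2

The case $\mathbf y=\mathbf 0$ is immediate, so assume $\mathbf y\ne\mathbf 0$. Put $\Lambda=\log(8d/\delta)$, so that $T\ge6B\Lambda$.

**The scale.** Let $A(u)=\sum_ia_i(u)$, and let $\widehat A(u)$ be its empirical version in Step 1. Both functions are continuous and nonincreasing on $[0,\infty)$, and both tend to zero. For fixed $u$, the quantity $\widehat A(u)$ averages $T$ independent variables in $[0,B]$ with mean $A(u)$.

Since $A(2\|\mathbf y\|^2)\le1/2$, the Chernoff bound gives $\Pr(\widehat A(2\|\mathbf y\|^2)>1)\le e^{-T/(6B)}$. If $A(0)>2$, choose $u_0$ with $A(u_0)=2$. Then $\Pr(\widehat A(u_0)\le1)\le e^{-T/(4B)}$, and outside this event $v>u_0$. If $A(0)\le2$, then $A(v)\le2$ automatically. Thus, with probability at least $1-\delta/4$,

$$v\le2\|\mathbf y\|^2,\qquad\sum_ia_i\le2. \tag{9}$$

Condition on $j_1,\dots,j_T$ for which (9) holds.

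**The matrix iteration.** Write

$$\mathbf Y_t=\mathbf S_t-\mathbf S_{t-1},\qquad\mathbf Q(\mathbf M)=\sum_i\mu_i(\mathbf M)\,\mathbf z_i\mathbf z_i^\top.$$

Let $\mathbb E_t$ denote expectation conditional on $i_1,\dots,i_{t-1}$. The definitions and (9) give

$$\mathbf 0\preceq\mathbf Y_t\preceq\mathbf I,\qquad\mathbb E_t\mathbf Y_t=\frac{\mathbf Q(\mathbf M_t)}B,\qquad\operatorname{tr}(\mathbf M_t\mathbf Q(\mathbf M_t))\le\sum_ia_i\le2.$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{\mathbf S+\mathbf Y}\le\operatorname{tr}(e^{\mathbf S}e^{\mathbf Y})$ for symmetric matrices. Together with $e^{\mathbf Y_t}\preceq\mathbf I+2\mathbf Y_t$, it yields

$$\mathbb E_t\operatorname{tr}e^{\mathbf S_t}\le(1+4/B)\operatorname{tr}e^{\mathbf S_{t-1}}.$$

Hence $\mathbb E\operatorname{tr}e^{\mathbf S_T}\le de^{4T/B}$. By Markov's inequality, with probability at least $1-\delta/8$,

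$$\mathbf S_T\preceq(4T/B+\Lambda)\mathbf I. \tag{10}$$

Next we use the following consequence of Lieb's concavity theorem (Tropp, 2011): for a fixed symmetric $\mathbf H$ and a random symmetric $\mathbf Y$,

$$\mathbb E\operatorname{tr}\exp(\mathbf H+\mathbf Y)\le\operatorname{tr}\exp(\mathbf H+\log\mathbb Ee^{\mathbf Y}).$$

Since $e^{-\mathbf Y_t}\preceq\mathbf I-\mathbf Y_t/2$, we have $\log\mathbb E_te^{-\mathbf Y_t}\preceq-\mathbf Q(\mathbf M_t)/(2B)$. Therefore

$$\operatorname{tr}\exp\Big(\frac1{2B}\sum_{r\le t}\mathbf Q(\mathbf M_r)-\mathbf S_t\Big)$$

is a supermartingale with initial value $d$. With probability at least $1-\delta/8$,

$$\frac1{2B}\sum_{t\le T}\mathbf Q(\mathbf M_t)\preceq\mathbf S_T+\Lambda\mathbf I. \tag{11}$$

Each $\mu_i$ is a convex function of $\mathbf M$. Combining this with (10) and (11),

$$\mathbf Q(\overline{\mathbf M})\preceq\frac1T\sum_t\mathbf Q(\mathbf M_t)\preceq\Big(8+\frac{4B\Lambda}T\Big)\mathbf I\preceq9\mathbf I.$$

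**Conclusion.** Let $\nu_i=\min\{y_i^2/(v\tau_i),1/\gamma\}$. If $a_i=y_i^2/v$, then $\nu_i\le2\mu_i(\overline{\mathbf M})$. Otherwise $a_i=\|\mathbf z_i\|^2/\gamma$, and so $\nu_i\mathbf z_i\mathbf z_i^\top\preceq a_i\mathbf I$. It follows that

$$\sum_i\nu_i\mathbf z_i\mathbf z_i^\top\preceq(18+2)\mathbf I.$$

Proposition 3.1 gives $\sum_i\nu_if_i^2\le20G(\mathbf f)^2$. On $\mathcal I$ we have $v\nu_i=y_i^2/\tau_i$, and outside $\mathcal I$ we have $\nu_i=1/\gamma$. This proves (4). ∎

### A.2. Proof of Proposition 3.3

We use two results of Haussler (1992).

- A subset of $[-1,1]^n$ with pseudo-dimension at most $p$ contains an $\eta$-net of size at most $(C/\eta)^{2p}$ in $L_1(Q)$, for every distribution $Q$ and every $\eta\in(0,1]$.
- Suppose $\mathcal G\subseteq[0,2]^n$ has covering numbers at most $N(\cdot)$ in every $L_1(Q)$. With probability at least $1-4N(\eta/C)e^{-\eta s/C}$, every $g\in\mathcal G$ satisfies $\widehat{\mathbb E}g\le3\mathbb E_\tau g+\eta$.

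Take $\eta=\gamma/8$, and let $\mathcal N\subseteq\mathcal U$ be such an $\eta$-net in $L_1(\tau)$. The class $\mathcal G=\{|\mathbf u-\mathbf u'|:\mathbf u,\mathbf u'\in\mathcal U\}$ has $N(t)\le(C/t)^{4p}$. For the stated $s$, the conclusion of the second result holds with probability at least $1-\delta/2$.

Bernstein's inequality and a union bound show that, with probability at least $1-\delta/2$, every $h'$ arising from a point of $\mathcal N$ satisfies

$$|\widehat{\mathbb E}h'-\mathbb E_\tau h'|\le\mathbb E_\tau h'^2+\frac{3\log(4|\mathcal N|/\delta)}s\le\mathbb E_\tau h'^2+\eta.$$

For a general $h$, let $h'$ arise from the nearest point of $\mathcal N$. Since the $\varphi_i$ are 1-Lipschitz and $|h_i|,|h_i'|\le1$,

$$\mathbb E_\tau|h-h'|\le\eta,\qquad\widehat{\mathbb E}|h-h'|\le4\eta,\qquad\mathbb E_\tau h'^2\le\mathbb E_\tau h^2+2\eta.$$

The triangle inequality gives $|\widehat{\mathbb E}h-\mathbb E_\tau h|\le\mathbb E_\tau h^2+8\eta$. ∎

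### A.3. Proof of Theorem 3.2

Constants in this proof may depend on $q$. Assume $\varepsilon\le1/2$, and put

$$Y=\|\mathbf y\|_q^q,\qquad N=d^{\max\{1,q/2\}},\qquad\eta=\varepsilon^{q+1}.$$

Take $T=\lceil CN\eta^{-5}\log^3(2d/\eta)\rceil$ and $s=\lceil Cp\,\eta^{-2}\log(2/\eta)\rceil$. We exclude four events, each of probability at most $1/40$.

**Lewis weight sampling.** The distribution $\pi$ satisfies $|\langle\mathbf w,\mathbf x_i\rangle|^q\le N\pi_i\|\mathbf X\mathbf w\|_q^q$. For our choice of $T$, the embedding error

$$\Delta=\sup_{\|\mathbf X\mathbf w\|_q=1}\Big|\frac1T\sum_t\frac{|\langle\mathbf w,\mathbf x_{i_t}\rangle|^q}{\pi_{i_t}}-1\Big|$$

has median at most $\eta$ (Cohen & Peng, 2015).

A supremum $Z$ of sums of i.i.d. centered variables bounded by one has variance at most $2\mathbb EZ$ plus the largest variance of a single sum (Boucheron et al., 2013, Chapter 11). Applying this to $T\Delta/N$ gives

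$$\operatorname{Var}\Delta\le\frac NT(2\mathbb E\Delta+1)\le\eta^2(1+\mathbb E\Delta)^2.$$

A mean and a median differ by at most one standard deviation. Thus $\mathbb E\Delta\le\eta+\eta(1+\mathbb E\Delta)$, and so $\mathbb E\Delta\le4\eta$.

Let $\sigma_t$ be independent uniform signs. Desymmetrization and convexity now give

$$\mathbb E\sup_{\mathbf r\in\mathcal K,\ \|\mathbf r\|_1\le1}\Big|\frac1T\sum_t\sigma_t\frac{r_{i_t}}{\pi_{i_t}}\Big|\le2\mathbb E\Delta+T^{-1/2}\le9\eta. \tag{12}$$

**The first batch.** Each $\omega_i$ takes values in $[0,|y_i|^q]$. Differentiation shows that it is $\varepsilon^{1-q}$-Lipschitz on $[0,\infty)$. Define

$$J(\mathbf r)=\sum_i\omega_i(r_i)+\varepsilon\|\mathbf r\|_1,\qquad\mathcal K_0=\{\mathbf r\in\mathcal K:\|\mathbf r\|_1\le40Y/\varepsilon\}.$$

Comparison with $\mathbf r=\mathbf 0$ shows that the minimizers of $J$ over $\mathcal K$ lie in $\mathcal K_0$. The same comparison in (8), together with Markov's inequality, shows that $\widehat{\mathbf r}\in\mathcal K_0$ except with probability $1/40$.

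By symmetrization, the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) and (12), the expected supremum over $\mathcal K_0$ of the sampling error for $\sum_i(\omega_i(r_i)-\omega_i(0))$ is at most

$$4\varepsilon^{1-q}\cdot\frac{40Y}\varepsilon\cdot9\eta=C\varepsilon Y.$$

Hence, except with a further probability $1/40$,

$$J(\widehat{\mathbf r})\le\min_{\mathbf r\in\mathcal K}J(\mathbf r)+C\varepsilon Y. \tag{13}$$

**The cost of clipping.** For all real $t,y$ and all $c\ge0$,

$$|[t]_c-y|^q-|t-y|^q\le(|y|-c)_+^q-(|y|-\max\{c,|t|\})_+^q. \tag{14}$$

Both sides vanish if $|t|\le c$, so by symmetry assume $t>c$. If $y\le c$, the left side is nonpositive and the right side is nonnegative. If $y>c$, the inequality follows from $|t-y|\ge(y-t)_+$.

Let $\omega_i^0(r)=(|y_i|-r^{1/q})_+^q$, and note that $0\le\omega_i^0-\omega_i\le q\varepsilon|y_i|^q$. Given $\theta$, let $\mathbf r\in\mathcal K$ attain $G_q(\mathbf f(\theta))^q$. Since $\widehat{\mathbf r}+\mathbf r\in\mathcal K$, inequalities (14) and (13) yield

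$$\begin{aligned}\|\mathbf g(\theta)-\mathbf y\|_q^q-\|\mathbf f(\theta)-\mathbf y\|_q^q&\le\sum_i\big(\omega_i^0(\widehat r_i)-\omega_i^0(\widehat r_i+r_i)\big)\\&\le J(\widehat{\mathbf r})-J(\widehat{\mathbf r}+\mathbf r)+\varepsilon\|\mathbf r\|_1+q\varepsilon Y\\&\le\varepsilon\,G_q(\mathbf f(\theta))^q+C\varepsilon Y.\end{aligned} \tag{15}$$

**The second batch.** Put $D_i(\theta)=|g_i(\theta)-y_i|^q-|y_i|^q$. This vanishes when $c_i=0$. We split the other indices into two sets.

If $|y_i|>c_i/\varepsilon$, then $|D_i(\theta)|\le C\varepsilon|y_i|^q$ for all $\theta$. These indices contribute at most $C\varepsilon Y$ in absolute value to $\sum_iD_i(\theta)$. By Markov's inequality, the same holds for the sampled sum, except with probability $1/40$.

For the remaining indices, we can write $D_i(\theta)/\tau_i=H\varphi_i(g_i(\theta)/c_i)$, where $\varphi_i$ is 1-Lipschitz on $[-1,1]$, $\varphi_i(0)=0$, and

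$$H=q(2/\varepsilon)^{q-1}\|\widehat{\mathbf r}\|_1\le C\varepsilon^{-q}Y.$$

Set $\varphi_i=0$ elsewhere, and apply Proposition 3.3 to the functions $\eta\varphi_i$ with $\gamma=\eta^2$. Except with probability $1/40$, the sampling error on these indices is at most $2\eta H\le C\varepsilon Y$ for every $\theta$.

It follows that $\theta_{\mathcal S}$ minimizes $\|\mathbf g(\theta)-\mathbf y\|_q^q$ up to $C\varepsilon Y$. Combine this with (15) and

$$Y\le2^{q-1}\big(\|\mathbf f(\theta)-\mathbf y\|_q^q+G_q(\mathbf f(\theta))^q\big).$$

Rescaling $\varepsilon$ completes the proof. ∎

### A.4. Networks of Unlimited Width

**Proposition A.1.** *Consider bias-free ReLU networks with $D$ layers of arbitrary widths, and let $R(\theta)=\|\mathbf X\mathbf W_1^\top\|_{\mathrm F}\prod_{l=2}^D\|\mathbf W_l\|_{\mathrm F}$. One batch of $\mathcal O(Dd/\varepsilon^2)$ leverage score samples suffices to achieve (2), with $R(\theta)$ in place of $G(\mathbf f(\theta))$, with probability at least $0.9$.*

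*Proof.* Golowich et al. (2018, Theorem 1) show that for such networks with all Frobenius norms at most one, any points $\mathbf u_k$, and independent uniform signs $\sigma_k$,

$$\mathbb E\sup_f\sum_k\sigma_kf(\mathbf u_k)\le\big(\sqrt{2D\log2}+1\big)\Big(\sum_k\|\mathbf u_k\|^2\Big)^{1/2}.$$

After rescaling its layers, a network with $R\le1$ belongs to this class when viewed as a function of $\mathbf z_i$. The class is closed under negation and its members are positively homogeneous. Draw $i_1,\dots,i_s$ from $\pi$ and take $\mathbf u_k=|y_{i_k}|\mathbf z_{i_k}/\pi_{i_k}$, so that $\mathbb E\|\mathbf u_k\|^2=d\|\mathbf y\|^2$. Symmetrization gives

$$\mathbb E\sup_{R(\theta)\le1}\Big|\frac1s\sum_k\frac{y_{i_k}f_{i_k}(\theta)}{\pi_{i_k}}-\langle\mathbf y,\mathbf f(\theta)\rangle\Big|\le C\sqrt{Dd/s}\,\|\mathbf y\|.$$

Take $s\ge CDd/\varepsilon^2$. By Markov's inequality and scaling, with probability at least $0.9$ this error is at most $\varepsilon\|\mathbf y\|R(\theta)/3$ for every $\theta$. Then

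$$\widehat{\mathcal L}(\theta)=\|\mathbf f(\theta)\|^2-\frac2s\sum_k\frac{y_{i_k}f_{i_k}(\theta)}{\pi_{i_k}}$$

satisfies (6) with $\lambda=\varepsilon$ and with $R$ in place of $G$. The argument following (7) completes the proof. ∎
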